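# Self-Regulating Excitation Under Causal Feedback: Convergence and Sharp Covariance Decay for SISO Plants

Claude

*Autonomous unpublished manuscript*

**Abstract.** Oveissi and Goel set the amplitude of a probing signal proportional to $p_k^\beta$, where $p_k$ is the largest eigenvalue of the recursive least-squares covariance. They proved convergence for stable, disturbance-free plants in open loop and left the decay rate open. This paper determines the rate and removes the stability and open-loop restrictions. The plant is minimal, single-input single-output, and of known order. The probe is a unit-variance martingale difference with a bounded conditional moment of order above two, and the disturbance is exogenous and polynomially bounded. For every $\beta>0$ and every causal nominal input, $p_k\to0$ almost surely, and so does the parameter error if there is no disturbance. If the signals grow at most exponentially, then $p_k=O(k^{-1/(1+2\beta)})$. If they grow subexponentially, the worst-case constant is found in closed form and is attained by a controller that places every pole at $\pm1$. Neither growth condition can be dropped. The exact asymptotics are also found for stable, disturbance-free plants driven by a multisine that is not persistently exciting.

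**Keywords:** closed-loop identification, recursive least squares, self-regulating excitation, convergence rate.

## I. Introduction

A probing signal supplies the information that an adaptive controller needs, at the price of disturbing the plant. Oveissi and Goel [1] let the estimator set this price by making the probing amplitude proportional to $p_k^\beta$, where $p_k$ is the largest eigenvalue of the recursive least-squares (RLS) covariance. Their Theorem 1 shows that the amplitude, the covariance, and the parameter error vanish almost surely. It assumes a stable plant, no disturbance, a bounded deterministic nominal input, a bounded probe, and $0<\beta<1$. Their Remark 1 reports from simulations that $p_k=O(k^{-\gamma})$ and leaves $\gamma$ undetermined.

The question studied here is how fast $p_k$ decays, and how much a feedback controller can slow it down. The principle that causal feedback cannot cancel a random probe is classical; see Moore [2]. Lai and Wei [3], [4] and Chen and Guo [5] developed it into consistency theorems for weak or diminishing excitation. These cover broader model classes than the one used here, but they restrict the growth of the signals and give orders of magnitude.

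Sharp asymptotics are known for particular controllers. Wang and Janson [6] treat a certainty-equivalent linear-quadratic controller with prescheduled probing, and Liu [7] treats the self-tuning regulator without probing. Vasileiou, Zhang, and Zhang [8] switch probing on and off using the trace of the covariance in a static game. To the author's knowledge, the sharp constant over causal controllers has not been determined before.

The analysis starts from the fact that each direction in parameter space corresponds to a closed-loop polynomial. Unless the signals grow exponentially, the information gained in that direction per unit of probing energy is asymptotically at least the squared Mahler measure of the polynomial. Minimizing over directions then reduces to comparing $2n$ pole-placement controllers, where $n$ is the plant order.

For minimal single-input single-output (SISO) plants, under assumptions (A1)–(A4) below, this strengthens [1, Thm. 1] in three ways.

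1. The covariance vanishes for every $\beta>0$ and every causal nominal input, with no assumption on stability or signal growth. Without disturbance, the estimate converges to the true parameter.
2. The exponent $\gamma=1/(1+2\beta)$ is guaranteed whenever the signals grow at most exponentially. It is exact for the multisine example of [1].
3. For subexponentially growing signals, the best possible constant is given explicitly.

Two borrowed ideas enter the proofs. One is the reflection of zeros by an all-pass filter, as in minimum-variance control [9]. The other is the Fam–Meditch description of the convex hull of the stable polynomials [10].

Section II sets up the model and three lemmas, and Section III poses the problem. Section IV states the information bounds and the main results. Section V evaluates them on two plants, and Section VI closes with open questions. The longer proofs are in the Appendix.

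## II. Mathematical Preliminaries

### A. Recursive Identification Under Feedback

Let $z$ be the backward shift, and let
$$A(z)=1+a_1z+\dots+a_nz^n,\qquad B(z)=b_1z+\dots+b_nz^n .$$
For $k\ge0$, the plant and its input are
$$A(z)y_k=B(z)u_k+e_k,\qquad u_k=\bar u_k+\sigma_kw_k. \tag{1}$$
Here $e_k$ is a disturbance, $\bar u_k$ the nominal input, $w_k$ the probe, and $\sigma_k$ its amplitude. Equivalently, $y_k=\phi_k^{\rm T}\theta+e_k$, where
$$\theta=[a_1\ \cdots\ a_n\ \ b_1\ \cdots\ b_n]^{\rm T},\qquad \phi_k=[-y_{k-1}\ \cdots\ -y_{k-n}\ \ u_{k-1}\ \cdots\ u_{k-n}]^{\rm T}.$$
The initial regressor $\phi_0$ is deterministic and arbitrary. Put $u_k=y_k=0$ for $k<-n$ and $e_k=A(z)y_k-B(z)u_k$ for $k<0$, so that the plant equation holds for all integers $k$.

From deterministic $\hat\theta_0$ and $P_0\succ0$, RLS computes
$$P_{k+1}^{-1}=P_k^{-1}+\phi_k\phi_k^{\rm T},\qquad \hat\theta_{k+1}=\hat\theta_k+P_{k+1}\phi_k(y_k-\phi_k^{\rm T}\hat\theta_k).$$
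With the information matrix $\mathcal F_k=\sum_{i=0}^{k-1}\phi_i\phi_i^{\rm T}$, this gives $P_k^{-1}=P_0^{-1}+\mathcal F_k$ and
$$\hat\theta_k-\theta=P_kP_0^{-1}(\hat\theta_0-\theta)+P_k\sum_{i=0}^{k-1}\phi_ie_i. \tag{2}$$

The following assumptions, relative to a filtration $\{\mathcal H_k\}_{k\ge-1}$, are in force throughout.

- **(A1)** The plant is minimal, that is, the polynomials $q^nA(1/q)$ and $q^nB(1/q)$ are coprime.
- **(A2)** The probe $w_k$ is $\mathcal H_k$-measurable. Given $\mathcal H_{k-1}$, it has mean zero and variance one, and $\mathbb E[|w_k|^\nu\mid\mathcal H_{k-1}]\le\bar w$ for constants $\nu>2$ and $\bar w$.
- **(A3)** Both $\bar u_k$ and $\sigma_k$ are $\mathcal H_{k-1}$-measurable, $\sigma_0$ is a constant, and $0<\sigma_{k+1}\le\sigma_k$.
- **(A4)** The whole sequence $\{e_k\}$ is $\mathcal H_{-1}$-measurable and almost surely grows at most polynomially.

Assumption (A4) admits any polynomially bounded disturbance that is independent of the probe. It makes $y_k$ measurable with respect to $\mathcal H_{k-1}$. Hence $\bar u_k$ may be any function of the current output and all past data. The setting of [1], whose proof also uses (A1), is a special case.

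Define the covariance measure, the probing energy, and the growth rate by
$$p_k=\lambda_{\max}(P_k),\qquad S_k=\sum_{i=0}^{k-1}\sigma_i^2,\qquad \rho=\max\Big\{1,\ \limsup_{k\to\infty}\|\phi_k\|^{1/k}\Big\}.$$
The signals grow *at most exponentially* if $\rho<\infty$, and *subexponentially* if $\rho=1$.

### B. Regressor Directions and Closed-Loop Polynomials

Let $d=2n-1$. For $v\in\mathbb R^{2n}$, define
$$N_v(z)=\sum_{i=1}^nv_iz^{i-1},\qquad D_v(z)=\sum_{i=1}^nv_{n+i}z^{i-1},\qquad C_v=AD_v-BN_v .$$
Then $v^{\rm T}\phi_{k+1}=D_v(z)u_k-N_v(z)y_k$. When $v_{n+1}=1$, *the controller $v$* means the feedback
$$D_v(z)u_k=N_v(z)y_k+\sigma_kw_k. \tag{3}$$
Its nominal input satisfies (A3), and its closed-loop polynomial is $C_v$.

The linear map $v\mapsto C_v$ is a bijection onto the real polynomials of degree at most $d$. Indeed, if $C_v=0$, then (A1) forces $q^nA(1/q)$ to divide $q^{n-1}N_v(1/q)$, so $N_v=D_v=0$. Let $v^\circ$ be the vector with $C_{v^\circ}=1$, and define the partial state $\xi_k=(v^\circ)^{\rm T}\phi_k$.

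**Lemma II.1.**

(a) For $k\ge1$, the variable $\xi_k-\sigma_{k-1}w_{k-1}$ is $\mathcal H_{k-2}$-measurable.

(b) The polynomial $E_v=D_vN_{v^\circ}-N_vD_{v^\circ}$ has degree at most $d-1$, and
$$v^{\rm T}\phi_k=C_v(z)\xi_k+E_v(z)e_{k-1}. \tag{4}$$

(c) Let $v\ne0$ and $R\ge1$. If $v^{\rm T}\phi_k$ is polynomially bounded and $C_v$ has no zero in $0<|z|<1/R$, then $\rho\le R$.

*Proof.* Since $D_{v^\circ}(0)=C_{v^\circ}(0)=1$, the coefficient of $u_{k-1}$ in $\xi_k$ is one. This gives (a). From (1) and $AD_{v^\circ}-BN_{v^\circ}=1$,
$$u_{k-1}=A\xi_k+N_{v^\circ}e_{k-1},\qquad y_{k-1}=B\xi_k+D_{v^\circ}e_{k-1},$$
and substitution gives (b).

For (c), remove from $C_v$ the largest power of $z$ that divides it. Then (4) is a linear recursion for $\xi_k$ with polynomially bounded forcing and characteristic roots of modulus at most $R$. Thus $\limsup|\xi_k|^{1/k}\le R$. Applying (4) to the coordinate vectors transfers this bound to $\phi_k$. ∎

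For $j=0,\dots,d$, define $v^{(j)}$ by
$$C_{v^{(j)}}(z)=(1-z)^j(1+z)^{d-j}.$$
This is the controller that places $j$ poles at $1$ and the others at $-1$. Let $v^*$ be one of these $2n$ vectors with the largest Euclidean norm, and put
$$\mu=\|v^*\|^{-2}. \tag{5}$$

The *Mahler measure* of $C(z)=c_0\prod_l(z-\zeta_l)$ is $M(C)=|c_0|\prod_l\max\{1,|\zeta_l|\}$. It is multiplicative. The next lemma adapts the argument of [10] to polynomials that need not be stable.

**Lemma II.2.** For every $v\ne0$, $M(C_v)^2\ge\mu\|v\|^2$.

*Proof.* Let $\mathcal K_m$ be the convex hull of the polynomials $\pm(1-z)^j(1+z)^{m-j}$, $0\le j\le m$. The product of an element of $\mathcal K_m$ and an element of $\mathcal K_{m'}$ lies in $\mathcal K_{m+m'}$.

The set $\mathcal K_1$ consists of all $\alpha_0+\alpha_1z$ with $|\alpha_0|,|\alpha_1|\le1$. It therefore contains the constant $1$ and every real linear polynomial of measure one. A real quadratic of measure one with nonreal zeros equals, up to sign and reversal of its coefficients,
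$$(1-sz)(1-\bar sz)=\tfrac{|1+s|^2}{4}(1-z)^2+\tfrac{1-|s|^2}{2}(1-z^2)+\tfrac{|1-s|^2}{4}(1+z)^2$$
for some $|s|\le1$. The three weights are nonnegative and sum to one. Since $\mathcal K_2$ is invariant under sign change and reversal, the quadratic lies in $\mathcal K_2$.

Now factor $C_v/M(C_v)$ over the reals, adding factors $1\in\mathcal K_1$ if its degree is below $d$. This shows that it lies in $\mathcal K_d$. Hence $v/M(C_v)$ is a convex combination of the vectors $\pm v^{(j)}$, and its norm is at most $\|v^*\|$. ∎

### C. Properties of the Probing Signal

**Lemma II.3.**

(a) For each $\delta\in(0,1)$ there is a constant $t_\delta>0$ such that
$$\mathbb E\big[\exp(-t(w_k+g)^2)\mid\mathcal H_{k-1}\big]\le\exp(-(1-\delta)t)$$
for all $k$ and all $\mathcal H_{k-1}$-measurable $g\in\mathbb R$ and $t\in[0,t_\delta]$.

(b) Let each $f_i$ be $\mathcal H_{i-1}$-measurable. Almost surely,
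$$W_k:=\sum_{i<k}\sigma_i^2w_i^2=S_k+o(S_k)+O(1),\qquad \sum_{i<k}f_iw_i=o\Big(\sum_{i<k}f_i^2\Big)+O(1).$$

*Proof.* (a) All expectations here are conditional on $\mathcal H_{k-1}$. Choose $\Lambda\ge4$ with $\Lambda^{1-\nu/2}2^\nu(\bar w+4^\nu)\le\delta/2$, and let $Z=\min\{(w_k+g)^2,\Lambda\}$. If $|g|\le4$, then
$$\mathbb EZ\ge1-\Lambda^{1-\nu/2}\,\mathbb E|w_k+g|^\nu\ge1-\delta/2 .$$
If $|g|>4$, then $\mathbb EZ\ge4\,\mathbb P(|w_k|\le2)\ge3$. For $t\le t_\delta:=\delta/\Lambda$, we have $\exp(-tZ)\le1-t(1-\delta/2)Z$. The expectation in (a) is thus at most $1-t(1-\delta/2)^2\le\exp(-(1-\delta)t)$.

(b) By Chow's theorem [11, Thm. 2.17], a martingale converges almost surely on the event where the conditional absolute moments of order $s$ of its increments are summable, for any $s\in[1,2]$. Apply it to $\sum\sigma_i^2(w_i^2-1)/S_{i+1}$ with $s=\min\{\nu/2,2\}$, using $\sigma_i\le\sigma_0$ and $\sum\sigma_i^2/S_{i+1}^s<\infty$. Apply it also to $\sum f_iw_i/(1+\sum_{l\le i}f_l^2)$ with $s=2$. If the denominators diverge, Kronecker's lemma gives the claims. Otherwise, summation by parts shows that the sums are bounded. ∎

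## III. Excitation Rate Problem

The self-regulating law of [1] is
$$\sigma_k=\sigma_0\,(p_k/p_0)^\beta. \tag{6}$$
Here any $\beta>0$ is allowed. The law satisfies (A3), because $p_k$ is positive, nonincreasing, and determined by past data. Put
$$\gamma=\frac1{1+2\beta},\qquad c=\sigma_0^2\,p_0^{-2\beta},$$
so that $\sigma_k^2=c\,p_k^{2\beta}$ and $1-2\beta\gamma=\gamma$.

**Problem III.1.** For the plant (1) under the law (6), determine (i) for which causal nominal inputs $p_k\to0$, and (ii) the slowest decay of $p_k$ that these inputs can produce.

The argument in [1] applies a law of large numbers to the bounded increments of $\mathcal F_k$. Under general feedback, these increments need not be bounded. Even when they are, the resulting $o(k)$ error can exceed the total information supplied by a vanishing probe. A pathwise bound with a much smaller error is needed.

## IV. Self-Regulating Excitation Under Feedback

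The first two results hold for every amplitude sequence that satisfies (A3).

**Proposition IV.1.** Assume (A1)–(A4). On almost every sample path with $\rho<\infty$, for each $\varepsilon\in(0,1)$ there is $\kappa>0$ such that
$$\mathcal F_k-\mathcal F_j\succeq\big(\kappa\mu\,(k-j)\,\sigma_k^2-k^{-2}\big)I \tag{7}$$
for all large $k$ and all $1\le j\le(1-\varepsilon)k$. If $\rho=1$, any $\kappa\in(0,1)$ can be used.

*Proof.* Given in Appendix A. ∎

**Proposition IV.2.** Assume (A1)–(A4). The following hold on almost every sample path.

(a) If $\rho<\infty$, then $\lambda_{\min}(\mathcal F_k)\ge\kappa\mu S_k-O(1)$ for some $\kappa>0$. If $\rho=1$, this holds for every $\kappa\in(0,1)$.

(b) If $S_k\to\infty$, then $\lambda_{\min}(\mathcal F_k)\to\infty$, whatever the value of $\rho$.

*Proof.* Given in Appendix B. ∎

For instance, the schedule $\sigma_k^2=(k+1)^{-\alpha}$ with $0\le\alpha<1$ yields information of order at least $k^{1-\alpha}$ in every direction, even when the signals grow exponentially. Combining the two propositions with (6) gives the main result.

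**Theorem 1.** Assume (A1)–(A4) and the law (6) with $\beta>0$. The following hold on almost every sample path.

(a) $p_k\to0$, $\sigma_k\to0$, and $\lambda_{\min}(\mathcal F_k)\to\infty$. If $\beta<1$, then $\sigma_k/p_k\to\infty$.

(b) If $\rho<\infty$, then $p_k=O(k^{-\gamma})$.

(c) If $\rho=1$, then
$$\limsup_{k\to\infty}k^\gamma p_k\le\Big(\frac{\gamma}{c\mu}\Big)^{\gamma},\qquad \limsup_{k\to\infty}p_kS_k\le\frac1\mu. \tag{8}$$

(d) If $e_k=0$ for $k\ge0$, then $\|\hat\theta_k-\theta\|=O(p_k)$. In particular, $\hat\theta_k\to\theta$.

(e) Suppose that, given $\phi_0,\dots,\phi_k,e_0,\dots,e_{k-1}$, the disturbance $e_k$ has mean zero and a uniformly bounded absolute moment of some fixed order above two. If $\phi_k$ is polynomially bounded, then $\|\hat\theta_k-\theta\|^2=O(k^{-\gamma}\log k)$.

*Proof.* Given in Appendix C. ∎

Parts (a) and (d) contain [1, Thm. 1]. Part (b) applies whenever $|\bar u_k|$ is at most a constant multiple of $1+|y_k|+\|\phi_k\|$. This includes unstable plants in open loop and destabilizing linear controllers.

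The next theorem shows that (8) is attained and that the conditions on $\rho$ are needed.

**Theorem 2.** Assume (A1), (A2), (A4), and the law (6) with $\beta>0$.

(a) Under the controller $v^*$, almost surely $\rho=1$ and
$$k^\gamma p_k\to\Big(\frac{\gamma}{c\mu}\Big)^\gamma,\qquad p_kS_k\to\frac1\mu .$$

(b) For every $R>1$, there is a controller (3) under which, almost surely, $\rho\le R$ and both inequalities in (8) fail.

(c) For every deterministic positive sequence $\epsilon_k\to0$, there is a causal nominal input under which $\limsup p_k/\epsilon_k=\infty$ almost surely.

*Proof.* Given in Appendix D. ∎

In the open-loop setting simulated in [1], the exponent is the same and only the constant changes.

**Theorem 3.** Assume (A1), (A2), and the law (6) with $\beta>0$. Let the plant be asymptotically stable, and let $e_k=0$ for $k\ge0$. Let $\bar u_k$ be a sum of $m$ deterministic sinusoids, where $0\le m<n$, with nonzero amplitudes and distinct frequencies $\omega_l\in(0,\pi)$. Define
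$$\mathcal N=\{v:\ C_v(e^{\jmath\omega_l})=0,\ l=1,\dots,m\},\qquad
\mu_{\rm ol}=\min_{v\in\mathcal N,\ \|v\|=1}\ \frac1{2\pi}\int_{-\pi}^{\pi}\Big|\frac{C_v(e^{\jmath\omega})}{A(e^{\jmath\omega})}\Big|^2{\rm d}\omega .$$
Then $\mu_{\rm ol}>0$ and, almost surely,
$$k^\gamma p_k\to\Big(\frac{\gamma}{c\mu_{\rm ol}}\Big)^\gamma,\qquad p_kS_k\to\frac1{\mu_{\rm ol}} .$$

*Proof.* Given in Appendix E. ∎

**Remark 1.** In Theorems 2(a) and 3, the limit of $p_kS_k$ does not depend on $\beta$. In these settings, every exponent spends asymptotically the same energy to reach a given covariance level, and $\beta$ determines how long that takes.

**Remark 2.** For $\beta>1$, Theorem 1(a) gives $\sigma_k/p_k\to0$, while Theorem 1(d) still applies. Parameter convergence therefore does not require the amplitude to decay more slowly than $p_k$.

## V. Numerical Results

The values in this section are evaluated from the formulas above. No simulation is involved.

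**Example V.1.** *The third-order plant of [1].* Consider
$$G(q)=\frac{0.5q^2-0.2q+0.1}{q^3-0.8q^2-0.03q+0.09},\qquad \bar u_k=\sin(0.3k)+\sin(0.75k+0.4),$$
with no disturbance. The poles are $0.5$, $0.6$, and $-0.3$, and the zeros are nonreal. The plant is thus stable and minimal, and Theorem 3 applies with $m=2$ and $n=3$.

For the value $\beta=0.8$ used in [1], $p_k$ has exact order $k^{-5/13}$ and $\sigma_k$ has exact order $k^{-4/13}$. For the positive values of $\beta$ swept in [1], the limiting exponents are as follows.

| $\beta$ | 0.01 | 0.1 | 0.3 | 0.5 | 0.7 | 0.9 | 1.2 | 1.8 |
|---|---|---|---|---|---|---|---|---|
| $\gamma$ | 0.980 | 0.833 | 0.625 | 0.500 | 0.417 | 0.357 | 0.294 | 0.217 |

This accounts for the monotone dependence observed there. ◇

**Example V.2.** *The cost of the least favorable feedback.* For $n=1$, the two extreme controllers are $\bar u_k=(a_1\pm1)y_k/b_1$, so
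$$\mu=\frac{b_1^2}{b_1^2+(1+|a_1|)^2}.$$
For $|a_1|<1$ and $\bar u_k=0$, Theorem 3 gives $\mu_{\rm ol}=\min\{1,\ b_1^2/(1-a_1^2)\}$.

Take $a_1=-0.5$, $b_1=0.5$, $\beta=0.5$, $\sigma_0=1$, $P_0=I$, and no disturbance. Then $\mu=1/10$ and $\mu_{\rm ol}=1/3$. With $\bar u_k=0$ we get $p_k\sim\sqrt{1.5/k}$, whereas $\bar u_k=-3y_k$ gives $p_k\sim\sqrt{5/k}$. By Theorem 1(c), no causal controller with subexponential signals is asymptotically worse, even if it is nonlinear or adaptive. ◇

## VI. Conclusions

Under (A1)–(A4), the self-regulating law drives the RLS covariance to zero for every causal nominal input. The worst-case exponent is $1/(1+2\beta)$ when the signals grow at most exponentially. When they grow subexponentially, the worst-case constant is determined by $2n$ pole-placement controllers. Parameter convergence follows in the disturbance-free case, and also for martingale-difference noise under the moment and growth conditions of Theorem 1(e).

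Multi-input plants and forgetting factors are not treated. It also remains open whether the logarithm in Theorem 1(e) can be reduced.

## Appendix

### A. Proof of Proposition IV.1

Steps 1 and 2 show that no linear predictor of $\xi_i$, even one fitted in hindsight, can remove the probe. Steps 3 and 4 turn each sequence $v^{\rm T}\phi_i$ into such a prediction error.

**Step 1: An auxiliary regression.** Fix integers $1\le j<m\le k$, and put $L=\lceil\sqrt k\,\rceil$. The vector
$$x_i=[\xi_{i-1}\ \cdots\ \xi_{i-d}\ \ e_{i-d}\ \cdots\ e_{i+L}]^{\rm T}$$
is $\mathcal H_{i-2}$-measurable by (A4). Define
$$J=\min_\vartheta\Big\{k^{-4}\|\vartheta\|^2+\sum_{i=j}^{m-1}(\xi_i-\vartheta^{\rm T}x_i)^2\Big\},\qquad Q_i=k^{-4}I+\sum_{l=j}^{i-1}x_lx_l^{\rm T},$$
and
$$\chi_i=(1+x_i^{\rm T}Q_i^{-1}x_i)^{-1}=\det Q_i/\det Q_{i+1}\in(0,1].$$

Let $\vartheta_i$ minimize the cost formed from samples $j,\dots,i-1$. That cost equals its minimum plus $(\vartheta-\vartheta_i)^{\rm T}Q_i(\vartheta-\vartheta_i)$. Adding sample $i$ therefore raises the minimum by $\chi_i(\xi_i-\vartheta_i^{\rm T}x_i)^2$, which is the standard recursive-residual identity. By Lemma II.1(a),
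$$\xi_i-\vartheta_i^{\rm T}x_i=\sigma_{i-1}(w_{i-1}+g_i)$$
for some $\mathcal H_{i-2}$-measurable $g_i$. Since the amplitude is nonincreasing,
$$J\ge\sigma_k^2\sum_{i=j}^{m-1}\chi_i(w_{i-1}+g_i)^2 .$$

Fix $\delta\in(0,1/2]$. Repeated use of Lemma II.3(a) with $t=t_\delta\chi_i$ gives
$$\mathbb E\exp\Big(t_\delta\sum_{i=j}^{m-1}\chi_i\big[1-\delta-(w_{i-1}+g_i)^2\big]\Big)\le1 .$$
The exponential exceeds $k^4$ with probability at most $k^{-4}$, and there are at most $k^2$ pairs $(j,m)$. Apply the Borel–Cantelli lemma, and bound $\sum\chi_i$ below by the arithmetic–geometric mean inequality. Almost surely, for all large $k$ and all pairs $(j,m)$,
$$J\ge\sigma_k^2\Big[(1-\delta)(m-j)\det(k^4Q_m)^{-1/(m-j)}-4t_\delta^{-1}\log k\Big]. \tag{9}$$
A single event of probability one serves for all rational $\delta$. The rest of the proof is deterministic.

**Step 2: The determinant.** Fix a path in this event on which $\rho<\infty$ and $e_k$ is polynomially bounded. Fix $R>\rho$, $\varepsilon\in(0,1)$, and a rational $\delta\in(0,1/2]$. Below, $K$ denotes constants that may depend on the path and on $R,\varepsilon,\delta$. They do not depend on time indices or on the direction $v$.

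For $1\le j\le(1-\varepsilon)k$, choose $m=j+\lfloor(1-\delta)(k-j)\rfloor$. For large $k$,
$$m-j\ge\varepsilon k/3,\qquad k-m\ge\delta\varepsilon k .$$
For $i\le k$, the first $d$ entries of $x_i$ are at most $KR^k$ in magnitude. The other $L+d+1$ entries are bounded by a polynomial in $k$. Hadamard's inequality gives, for large $k$,
$$\log\det(k^4Q_m)\le2dk\log R+K\sqrt k\log k\le3dk\log R .$$
Insert this in (9), and absorb the rounding and the logarithmic term into one more factor $1-\delta$. For large $k$, uniformly in $j$,
$$J\ge(1-\delta)^3R^{-9d/\varepsilon}(k-j)\sigma_k^2. \tag{10}$$

**Step 3: Reflection of small zeros.** Put $\eta=R^{-2/(\delta\varepsilon)}$, so that $\eta R<1$. For a unit vector $v$, write $C_v=C_1\prod_l(z-\zeta_l)$, where the $\zeta_l$ are the zeros of $C_v$ in $|z|<\eta^2$, counted with multiplicity. Define
$$\tilde C(z)=C_1(z)\prod_l(1-\bar\zeta_lz),\qquad H(q)=\prod_l\frac{q-\bar\zeta_l}{1-\zeta_lq}=\sum_{s\ge0}h_sq^s .$$
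Both have real coefficients, and $H(1/z)C_v(z)=\tilde C(z)$.

On the unit circle $|H|=1$, so the coefficients of $\tilde C$ are bounded uniformly in $v$. On the disc $|q|\le1/\eta$, the function $H$ is analytic and bounded by $[(1+\eta^{-1})/(1-\eta)]^d$. Cauchy's estimate gives $|h_s|\le K\eta^s$.

Every zero $\zeta$ of $C_1$ satisfies $|\zeta|\ge\eta^2\max\{1,|\zeta|\}$. Hence $\tilde c:=\tilde C(0)=C_1(0)$ satisfies $|\tilde c|\ge\eta^{2d}M(C_v)$. By Lemma II.2,
$$\tilde c^{\,2}\ge\eta^{4d}\mu. \tag{11}$$

**Step 4: Comparison.** Let $r_i=v^{\rm T}\phi_i$ and $\tilde r_i=\sum_{s\ge0}h_sr_{i+s}$. Since $|r_i|,|\xi_i|\le KR^i$ and $\eta R<1$, all the series involved converge absolutely. By (4),
$$\tilde r_i=\tilde C(z)\xi_i+\sum_{s\ge0}h_sE_v(z)e_{i+s-1}.$$
For $j\le i<m$, the terms with $s>L$ total at most $Kk^{-3}$ in magnitude, because $h_s$ decays geometrically and $e$ grows polynomially. The remaining disturbance terms involve only entries of $x_i$. Thus there is a vector $\vartheta$, independent of $i$, with $\|\tilde c\,\vartheta\|\le K$ and
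$$\big|\tilde r_i-\tilde c\,(\xi_i-\vartheta^{\rm T}x_i)\big|\le Kk^{-3},\qquad j\le i<m. \tag{12}$$

Next, split the series defining $\tilde r_i$ at time $k$. For $j\le i<m$, the terms with $i+s\ge k$ total at most
$$K\eta^{k-i}R^k\le K\eta^{\delta\varepsilon k}R^k=KR^{-k}.$$
The other terms are the output of $H$ applied to the sequence that equals $r_i$ for $j\le i<k$ and vanishes elsewhere. By Parseval's identity, $H$ preserves the $\ell^2$ norm. Together with (12), this gives
$$|\tilde c|\Big(\sum_{i=j}^{m-1}(\xi_i-\vartheta^{\rm T}x_i)^2\Big)^{1/2}\le\Big(\sum_{i=j}^{k-1}r_i^2\Big)^{1/2}+Kk^{-2}.$$

Square this inequality using $(a+b)^2\le(1+\delta)a^2+(1+\delta^{-1})b^2$, and add $k^{-4}\|\tilde c\,\vartheta\|^2$ to both sides. The definition of $J$ yields
$$\tilde c^{\,2}J\le(1+\delta)\,v^{\rm T}(\mathcal F_k-\mathcal F_j)v+Kk^{-4}.$$
This holds for all unit vectors $v$. With (10) and (11), it proves (7) for large $k$, where
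$$\kappa=(1-\delta)^4R^{-8d/(\delta\varepsilon)-9d/\varepsilon}.$$
If $\rho=1$, take $\delta$ small and then $R$ close to one. This makes $\kappa$ as close to one as desired. ∎

### B. Proof of Proposition IV.2

(a) Fix $\varepsilon$ and a corresponding $\kappa$ from Proposition IV.1. Let $k_0=1$, $k_{l+1}=\lceil k_l/(1-\varepsilon)\rceil$, and $\Delta_l=k_{l+1}-k_l$. Since $\Delta_l/\Delta_{l+1}\to1-\varepsilon$ and the amplitude is nonincreasing, for large $l$ we have
$$\Delta_l\sigma_{k_{l+1}}^2\ge(1-\varepsilon)^2\Delta_{l+1}\sigma_{k_{l+1}}^2\ge(1-\varepsilon)^2(S_{k_{l+2}}-S_{k_{l+1}}).$$
Add (7) over the consecutive windows. The errors $k_{l+1}^{-2}$ are summable. For $k_l\le k<k_{l+1}$, it follows that
$$\lambda_{\min}(\mathcal F_k)\ge\lambda_{\min}(\mathcal F_{k_l})\ge\kappa\mu(1-\varepsilon)^2S_{k_{l+1}}-O(1)\ge\kappa\mu(1-\varepsilon)^2S_k-O(1).$$
If $\rho=1$, the factor $\kappa(1-\varepsilon)^2$ can be made arbitrarily close to one.

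(b) Suppose that $S_k\to\infty$ but $\lambda_{\min}(\mathcal F_k)\le\Lambda<\infty$ for all $k$. The sets $\{v:\|v\|=1,\ v^{\rm T}\mathcal F_kv\le\Lambda\}$ are nonempty, compact, and nested, so they share a point $v$. The sequence $v^{\rm T}\phi_k$ is then bounded. Since $C_v$ has finitely many zeros, Lemma II.1(c) gives $\rho<\infty$. Part (a) now shows that $\lambda_{\min}(\mathcal F_k)\to\infty$, a contradiction. ∎

### C. Proof of Theorem 1

Here and in the remaining proofs, write $\lambda_k=1/p_k=\lambda_{\min}(P_k^{-1})$. Then
$$\lambda_{\min}(\mathcal F_k)\le\lambda_k\le\lambda_{\min}(\mathcal F_k)+\|P_0^{-1}\| .$$

(a) If the nonincreasing sequence $p_k$ had a positive limit, (6) would give $S_k\to\infty$. Proposition IV.2(b) would then force $p_k\to0$, a contradiction. So $p_k\to0$, and the other claims follow from (6) and the preceding display.

(b) The smallest eigenvalue is superadditive, so (7) gives
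$$\lambda_k\ge\lambda_j+\kappa\mu c\,(k-j)\lambda_k^{-2\beta}-k^{-2}. \tag{13}$$
Take $\varepsilon=1/2$ and $j=1$. Since $\lambda_1\ge k^{-2}$ for large $k$, we obtain $\lambda_k^{1+2\beta}\ge\kappa\mu c(k-1)$.

(c) Let $\ell=\liminf k^{-\gamma}\lambda_k$, which is positive by (b). The first bound is trivial if $\ell=\infty$. Otherwise, put $j=\lfloor(1-\varepsilon)k\rfloor$ in (13), divide by $k^\gamma$, and pass to a subsequence along which $k^{-\gamma}\lambda_k\to\ell$. Since $1-2\beta\gamma=\gamma$,
$$\ell\ge(1-\varepsilon)^\gamma\ell+\kappa\mu c\,\varepsilon\,\ell^{-2\beta}.$$
Let $\kappa\uparrow1$, rearrange, divide by $\varepsilon$, and let $\varepsilon\downarrow0$. This gives $\gamma\ell^{1/\gamma}\ge\mu c$, which is the first bound in (8).

For the second bound, Proposition IV.2(a) gives $1\ge\kappa\mu p_kS_k-O(p_k)$ for every $\kappa<1$. The claim follows because $p_k\to0$.

(d) This is immediate from (2).

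(e) The following result of Lai and Wei [3, Lemma 1] is used. Let the noise be a martingale difference with a uniformly bounded conditional moment of order above two. Let the regressors be predictable, with Gram matrix $V_k$ eventually invertible. Then, almost surely on $\{\lambda_{\max}(V_k)\to\infty\}$,
$$\Big\|V_k^{-1/2}\sum_{i<k}\phi_ie_i\Big\|^2=O(\log\lambda_{\max}(V_k)).$$
Prepend $2n$ noise-free samples whose regressors are the columns of $P_0^{-1/2}$, so that $V_k=P_k^{-1}$. On paths where $\phi_k$ is polynomially bounded, (2) gives $\|\hat\theta_k-\theta\|^2=O(p_k^2+p_k\log k)$. Part (b) completes the proof. ∎

### D. Proof of Theorem 2

First, under (6), for any $\mu'\in(0,\infty)$,
$$\lambda_k/S_k\to\mu'\quad\Longrightarrow\quad k^\gamma p_k\to\big(\gamma/(c\mu')\big)^\gamma. \tag{14}$$
Indeed, $\lambda_k\to\infty$ by Theorem 1(a), so $S_k\to\infty$ and $S_{k+1}/S_k\to1$. By the mean value theorem,
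$$S_{k+1}^{1/\gamma}-S_k^{1/\gamma}\sim\gamma^{-1}S_k^{2\beta}\,c\,\lambda_k^{-2\beta}\to c\gamma^{-1}(\mu')^{-2\beta}.$$
Summing gives $\lambda_k^{1/\gamma}/k\to c\mu'/\gamma$, which proves (14).

Next, under any controller (3), $v^{\rm T}\phi_{k+1}=\sigma_kw_k$. This sequence is polynomially bounded, since $W_k=O(k)$. Moreover,
$$\|v\|^2\lambda_k\le v^{\rm T}P_k^{-1}v\le W_k+O(1).$$
Because $\lambda_k\to\infty$, Lemma II.3(b) implies that $S_k\to\infty$ and
$$\limsup\lambda_k/S_k\le\|v\|^{-2}. \tag{15}$$

(a) All zeros of $C_{v^*}$ lie at $\pm1$, so $\rho=1$ by Lemma II.1(c). Theorem 1(c) and (15) give $\lambda_k/S_k\to\mu$. Now apply (14).

(b) Perturb the first entry of $v^*$ slightly so that the resulting vector $v$ has $\mu':=\|v\|^{-2}<\mu$. For a small enough perturbation, $C_v$ has no zero in $|z|\le1/R$. Hence $\rho\le R$ by Lemma II.1(c). By (15), the second inequality in (8) fails.

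Suppose that the first inequality held, that is, $\liminf k^{-\gamma}\lambda_k\ge\ell_0:=(c\mu/\gamma)^\gamma$. Then
$$S_k=c\sum_{i<k}\lambda_i^{-2\beta}\le(1+o(1))\,c\,\ell_0^{-2\beta}k^\gamma/\gamma=(1+o(1))\,\ell_0k^\gamma/\mu .$$
With (15), this gives $\ell_0\le\ell_0\mu'/\mu$, a contradiction.

(c) Construct times $0=k_1<k_2<\cdots$ as follows. At time $k_l$, the number $T_l=\operatorname{tr}P_{k_l+1}^{-1}$ is known before the input is chosen. Let $k_{l+1}$ be the first $k>k_l$ with $l\epsilon_k(T_l+1)\le1$. Apply
$$\bar u_i=k_{l+1}\,y_i,\qquad k_l\le i<k_{l+1}.$$
This input is causal. On stage $l$, it is the controller $v$ with $N_v=k_{l+1}$ and $D_v=1$. At $k=k_{l+1}$, for large $l$,
$$\lambda_k\le\frac{v^{\rm T}P_k^{-1}v}{\|v\|^2}\le T_l+\frac{W_k}{k^2}\le T_l+1\le\frac1{l\epsilon_k}.$$
Thus $p_k/\epsilon_k\ge l$ at these times. ∎

### E. Proof of Theorem 3

Let $s_i=\sigma_iw_i$, with $s_i=0$ for $i<0$. By linearity and stability,
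$$\phi_i=\bar\phi_i+\psi_i,\qquad \psi_i=\sum_{l\ge1}g_ls_{i-l}.$$
The vectors $g_l$ decay geometrically and satisfy $\sum_lv^{\rm T}g_lz^l=zC_v(z)/A(z)$. The deterministic sequence $\bar\phi_i$ is a multisine plus a geometrically decaying transient.

Put $R_w=\sum_lg_lg_l^{\rm T}$. By Parseval's identity, $\mu_{\rm ol}$ is the minimum of $v^{\rm T}R_wv$ over unit vectors in $\mathcal N$. This subspace has dimension $2(n-m)>0$. The minimum is positive because $C_v\ne0$ for $v\ne0$.

Let $\bar{\mathcal F}_k=\sum_{i<k}\bar\phi_i\bar\phi_i^{\rm T}$, and let $\alpha_l$ be the amplitudes of the sinusoids. Then $\bar{\mathcal F}_k/k\to\bar R$, where
$$v^{\rm T}\bar Rv=\frac12\sum_{l=1}^m\alpha_l^2\Big|\frac{C_v(e^{\jmath\omega_l})}{A(e^{\jmath\omega_l})}\Big|^2 .$$
Hence $\ker\bar R=\mathcal N$. For $v\in\mathcal N$, only the transient remains in $v^{\rm T}\bar\phi_i$, so $v^{\rm T}\bar{\mathcal F}_kv=O(1)$. Young's convolution inequality then gives $v^{\rm T}\mathcal F_kv=O(1+W_k)$. Theorem 1(a) and Lemma II.3(b) now imply
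$$S_k\to\infty,\qquad W_k\sim S_k,\qquad S_k=o(k).$$

For fixed $l,l'\ge1$, consider the ratio $S_k^{-1}\sum_{i<k}s_{i-l}s_{i-l'}$. If $l=l'$, it tends to one, because $S_k-S_{k-l}\le l\sigma_0^2$. If $l\ne l'$, it tends to zero by Lemma II.3(b) with $f_i=\sigma_is_{i-|l-l'|}$. All these ratios are bounded in magnitude by $W_k/S_k$. Dominated convergence gives
$$S_k^{-1}\sum_{i<k}\psi_i\psi_i^{\rm T}\to R_w .$$

For the cross term, let $\Gamma_i=\sum_{l\ge1}\bar\phi_{i+l}g_l^{\rm T}$, which is deterministic and bounded. Then
$$\sum_{i<k}\bar\phi_i\psi_i^{\rm T}=\sum_{i<k}s_i\Gamma_i-\sum_{i<k}s_i\sum_{l\ge k-i}\bar\phi_{i+l}g_l^{\rm T}.$$
The first sum on the right is $o(S_k)$ by Lemma II.3(b). The second is $O(W_k^{1/2})$ by the Cauchy–Schwarz inequality. Therefore
$$P_k^{-1}=\bar{\mathcal F}_k+S_k\big(R_w+o(1)\big). \tag{16}$$

Evaluating (16) at a vector that attains $\mu_{\rm ol}$ gives $\limsup\lambda_k/S_k\le\mu_{\rm ol}$. For the reverse inequality, let $\tilde v_k$ be a unit eigenvector of $P_k^{-1}$ for the eigenvalue $\lambda_k$. By (16),
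$$\tilde v_k^{\rm T}\bar{\mathcal F}_k\tilde v_k=O(S_k)=o(k),$$
so every limit point of $\tilde v_k$ lies in $\mathcal N$. Also $\lambda_k/S_k\ge\tilde v_k^{\rm T}R_w\tilde v_k+o(1)$. Hence $\lambda_k/S_k\to\mu_{\rm ol}$, and (14) completes the proof. ∎
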